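\documentclass[abstracton]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,enumerate,mathtools}

\DeclareMathOperator{\rang}{ran}
\DeclareMathOperator{\spann}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{them}{Theorem}
\newtheorem{coll}[them]{Corollary}
\newtheorem{lemma}[them]{Lemma}
\newtheorem{algo}[them]{Algorithm}
\newtheorem{rem}[them]{Remark}
\newtheorem{probl}[them]{Problem}

\begin{document}

\title{On a Short Proof of the Convergence Theorem for the Regularized Functional Matching Pursuit (RFMP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
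The RFMP solves a linear inverse problem by adding one trial function at a time, each chosen to lower the Tikhonov functional as far as possible. After first convergence results in \cite{FM} and \cite{Mi}, Michel and Orzlowski \cite{MO} proved a corrected theorem in Hilbert spaces under a semi-frame condition. Their proof identifies the limit through weak convergence and an interchange of limits, with a separate argument for the unregularized case. Kontak and Michel \cite{KM} later removed the semi-frame condition by adapting the theory of greedy algorithms from \cite{Jo} and \cite{Te}. We show that the full theorem of \cite{MO} follows from one inequality for a single step of the iteration. Summing it gives the existence of the limit, and letting the step number tend to infinity gives an orthogonality relation which contains both cases of the theorem. No result on greedy algorithms or regularization is needed. As a supplement, we remove the semi-frame condition by a short estimate for finite blocks of steps.
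\end{abstract}

\section{Outline of the RFMP}

We work in the setting of \cite{MO}. Norms and inner products are those of $\cH$ or $\R^\ell$, according to their arguments.

\begin{probl}\label{Problem}
  A real Hilbert space $\cH$, a continuous linear operator $\F\colon\cH\to\R^\ell$ and a vector $y\in\R^\ell$ are given. One seeks $F\in\cH$ with $\F F=y$.
\end{probl}

In \cite{MO}, the space $\cH$ is also separable and infinite-dimensional. Neither property plays a role below.

\begin{algo}[RFMP]\label{RFMP}
  Fix a dictionary $\cD\subset\cH\setminus\{0\}$, a parameter $\lambda\geq0$ and a starting point $F_0\in\cH$. For $n=0,1,2,\dots$, put $R^n\coloneqq y-\F F_n$, select
  \begin{align}
    d_{n+1}&\in\operatorname*{arg\,max}_{d\in\cD}
    \frac{\left(\ip{R^n}{\F d}-\lambda\ip{F_n}{d}\right)^2}{\|\F d\|^2+\lambda\|d\|^2}\,,\label{choice}\\
    \alpha_{n+1}&\coloneqq
    \frac{\ip{R^n}{\F d_{n+1}}-\lambda\ip{F_n}{d_{n+1}}}{\|\F d_{n+1}\|^2+\lambda\|d_{n+1}\|^2}\,,\label{alpha}
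  \end{align}
  and continue with $F_{n+1}\coloneqq F_n+\alpha_{n+1}d_{n+1}$.
\end{algo}

As in \cite{MO}, the iteration is never stopped. To speak of a sequence produced by the RFMP presupposes that the denominators are non-zero and that the maxima are attained. Ties may be broken arbitrarily.

\section{The Convergence Theorem}

We denote the Tikhonov functional, its quadratic part and the defect in the normal equation by
\begin{gather*}
  J(F)\coloneqq\|y-\F F\|^2+\lambda\|F\|^2\,,\qquad
  q(h)\coloneqq\|\F h\|^2+\lambda\|h\|^2\,,\\
  g(F)\coloneqq\F^\ast(y-\F F)-\lambda F\,.
\end{gather*}
Expanding the squares gives
\begin{equation}\label{expand}
  J(F+h)=J(F)-2\ip{g(F)}{h}+q(h)\qquad\text{for all }F,h\in\cH\,.
\end{equation}
Write $J_n\coloneqq J(F_n)$. The equality in the next lemma is the known energy identity of the RFMP (see \cite{Mi,MO}).

\begin{lemma}\label{Lem}
  For all $n\geq0$ and $d\in\cD$,
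  \begin{equation}\label{step}
    \frac{\ip{g(F_n)}{d}^2}{q(d)}\;\leq\;\alpha_{n+1}^2\,q(d_{n+1})\;=\;J_n-J_{n+1}\,.
  \end{equation}
  In particular, the non-negative sequence $(J_n)_n$ is non-increasing and thus converges.
\end{lemma}
\begin{proof}
  The left-hand side is the quotient in \eqref{choice}, and \eqref{alpha} reads $\ip{g(F_n)}{d_{n+1}}=\alpha_{n+1}q(d_{n+1})$. Hence the middle term is the maximum of this quotient, and the equality is \eqref{expand} with $F=F_n$ and $h=\alpha_{n+1}d_{n+1}$.
\end{proof}

The following is the Convergence Theorem of \cite{MO}, except that part (a) no longer assumes a bounded dictionary.

\begin{them}[Convergence Theorem]\label{ConvTh}
  In the setting of Problem \ref{Problem}, assume:
  \begin{enumerate}
    \item\label{cond1} (Semi-frame condition.) There are $c>0$ and $M\in\NN$ such that
    \[
      c\|H\|^2\leq\sum_{k=1}^\infty\beta_k^2
    \]
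    for every expansion $H=\sum_{k=1}^\infty\beta_ke_k$ with $\beta_k\in\R$ and $e_k\in\cD$ in which no element of $\cD$ occurs more than $M$ times.
    \item\label{cond2} $C_1\coloneqq\inf_{d\in\cD}q(d)>0$.
  \end{enumerate}
  Let $(F_n)_n$ come from a run of the RFMP which selects each element of $\cD$ at most $M$ times. Then $(F_n)_n$ converges in $\cH$ to $F_\infty=F_0+\sum_{k=1}^\infty\alpha_kd_k$, and the limit has these properties:
  \begin{enumerate}[(a)]
    \item If $\spann\cD$ is dense in $\cH$, then
    \[
      (\F^\ast\F+\lambda\Id)F_\infty=\F^\ast y
      \qquad\text{and}\qquad
      J(F_\infty)=\min_{F\in\cH}J(F)\,.
    \]
    For $\lambda>0$, there is no other minimizer.
    \item If $\lambda=0$ and $\spann\F\cD=\rang\F$, then $\F F_\infty=\cP_{\rang\F}\,y$, the orthogonal projection of $y$ onto $\rang\F$.
  \end{enumerate}
\end{them}
\begin{proof}
  Let $m<n$. Apply condition \ref{cond1} with $e_k=d_k$, taking $\beta_k=\alpha_k$ for $m<k\leq n$ and $\beta_k=0$ otherwise. With condition \ref{cond2} and \eqref{step}, this gives
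  \begin{equation}\label{cauchy}
    c\,C_1\|F_n-F_m\|^2\leq\sum_{k=m+1}^n\alpha_k^2\,q(d_k)=J_m-J_n\,.
  \end{equation}
  Since $(J_n)_n$ converges, the partial sums $F_n=F_0+\sum_{k=1}^n\alpha_kd_k$ form a Cauchy sequence and have a limit $F_\infty$.

  Now fix $d\in\cD$ and let $n\to\infty$ in \eqref{step}. The right-hand side tends to $0$ and $g$ is continuous, so
  \begin{equation}\label{orth}
    \ip{g(F_\infty)}{d}=0\qquad\text{for all }d\in\cD\,.
  \end{equation}

  (a) If $\spann\cD$ is dense, then \eqref{orth} forces $g(F_\infty)=0$, which is the normal equation. By \eqref{expand}, $J(F_\infty+h)-J(F_\infty)=q(h)\geq\lambda\|h\|^2$ for all $h\in\cH$. So $F_\infty$ is a minimizer, and the only one if $\lambda>0$.

  (b) For $\lambda=0$, \eqref{orth} says that $y-\F F_\infty$ is orthogonal to $\F\cD$, hence to $\rang\F$. As $\F F_\infty$ lies in $\rang\F$, it is the orthogonal projection of $y$.
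\end{proof}

The proof of the theorem of \cite{MO} is now complete, and the remaining results are supplements. First, \eqref{orth} was obtained without a spanning assumption, so it also describes the limit for incomplete dictionaries.

\begin{coll}\label{Cor}
  Let $V$ be the closure of $\spann\cD$ and let $W\coloneqq\spann\F\cD$. The limit $F_\infty$ in Theorem \ref{ConvTh} minimizes $J$ on $F_0+V$. If $\lambda=0$, then $\F F_\infty=\F F_0+\cP_W(y-\F F_0)$.
\end{coll}
\begin{proof}
  We have $F_\infty\in F_0+V$, and \eqref{expand} and \eqref{orth} give $J(F_\infty+h)=J(F_\infty)+q(h)$ for $h\in V$. For $\lambda=0$, write $y-\F F_0=\F(F_\infty-F_0)+(y-\F F_\infty)$. The first summand lies in the closed subspace $W$, and the second lies in $W^\perp$ by \eqref{orth}.
\end{proof}

Second, conditions \ref{cond1} and \ref{cond2} and the bound on repetitions were used only for \eqref{cauchy}. It is known from \cite{KM} that the semi-frame condition is dispensable. The next proof gives a direct reason: for $\lambda>0$, the greedy choice itself enforces an inequality of the form \eqref{cauchy}.

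\begin{them}\label{FreeTh}
  Let $(F_n)_n$ be any sequence produced by the RFMP. Then
  \begin{equation}\label{block}
    q(F_n-F_m)\leq6\,(J_m-J_n)\qquad\text{for all }m<n\,.
  \end{equation}
  All conclusions of Theorem \ref{ConvTh} and Corollary \ref{Cor} remain valid if conditions \ref{cond1} and \ref{cond2} and the bound on repetitions are replaced by
  \[
    \gamma\coloneqq\inf_{d\in\cD}\frac{q(d)}{\|d\|^2}>0\,.
  \]
  For $\lambda>0$, this holds for every dictionary, since $\gamma\geq\lambda$.
\end{them}
\begin{proof}
  Put $h_k\coloneqq F_{k+1}-F_k$ and $\delta_k\coloneqq q(h_k)=J_k-J_{k+1}$. Choose $p\in\{m,\dots,n-1\}$ such that $\delta_p$ is smallest. Since $h_k$ is a multiple of a dictionary element, \eqref{step} at step $p$ yields
  \[
    \left|\ip{g(F_p)}{h_k}\right|\leq\sqrt{\delta_p\,\delta_k}\leq\delta_k\qquad\text{for }m\leq k<n\,.
  \]
  Let $j\in\{m,n\}$. Summing over the steps between $j$ and $p$ gives $|\ip{g(F_p)}{F_j-F_p}|\leq|J_j-J_p|$. Hence, by \eqref{expand},
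  \[
    q(F_j-F_p)=J_j-J_p+2\ip{g(F_p)}{F_j-F_p}\leq3\,|J_j-J_p|\,.
  \]
  Now \eqref{block} follows from $q(u-v)\leq2q(u)+2q(v)$ and $J_m\geq J_p\geq J_n$.

  For the remaining assertions, it suffices to show that $(F_n)_n$ converges, because \eqref{orth} and its consequences then follow as before. If $\lambda>0$, this is immediate from \eqref{block} and $q(h)\geq\lambda\|h\|^2$.

  Let $\lambda=0$. Choose $e_1,\dots,e_s\in\cD$ whose images span $W$. Then $w\mapsto\max_i|\ip{w}{\F e_i}|/\|\F e_i\|$ is a norm on the finite-dimensional space $W$, so it is at least $\theta\|w\|$ for some $\theta\in(0,1)$. Put $r_n\coloneqq\cP_WR^n$. As $R^n-r_n\in W^\perp$ does not depend on $n$, \eqref{step} gives
  \[
    \theta^2\|r_n\|^2\leq\delta_n=\|r_n\|^2-\|r_{n+1}\|^2\,.
  \]
  Therefore $\gamma\|h_n\|^2\leq\delta_n\leq\|r_n\|^2\leq(1-\theta^2)^n\|r_0\|^2$, and $\sum_n h_n$ converges absolutely.
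\end{proof}

\begin{rem}
  The arguments above relate to earlier work as follows.
  \begin{itemize}
    \item The telescoping sum in \eqref{cauchy} is that of \cite{MO}, applied to finite blocks in place of infinite tails. The simplification lies in the identification of the limit, which takes up most of the proof in \cite{MO}. There, the quotient in \eqref{choice} is bounded by a multiple of $\alpha_{n+1}^2$, which requires the operator norm of $\F$ and a bound on the dictionary. The relation $\ip{g(F_n)}{d}\to0$ is then extended from $\cD$ to its span, and from there to $\cH$ by a uniform estimate and the Moore--Osgood theorem. Weak and strong limits are matched, and part (b) gets a weak convergence argument of its own.

    All these steps disappear if the quotient is compared with $J_n-J_{n+1}$ and the limit is taken \emph{before} the spanning assumption is used. That assumption then concerns one fixed vector. Passing to the limit in a descent inequality is a standard device for coordinate descent methods (see e.g.\ \cite{Be}).

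    \item The convergence theory of Jones \cite{Jo} and Temlyakov \cite{Te}, which is adapted to inverse problems in \cite{Ko,KM}, rests on an auxiliary lemma on sequences. In its basic form, it states that $\liminf_n a_n\sum_{k\leq n}a_k=0$ for non-negative square-summable $(a_n)_n$. Neither Theorem \ref{ConvTh} nor Theorem \ref{FreeTh} needs such a lemma, a subsequence or weak convergence. On the other hand, \cite{KM} also treats inexact maximization, infinite-dimensional data and rates of convergence, which are not addressed here.

    The choice of a minimizing intermediate index in the proof of \eqref{block} is borrowed from the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer \cite{HNS}. Sakai \cite{Sa} used inequalities of the type \eqref{block} for quasi-periodic products of orthogonal projections. The geometric decay of $(r_n)_n$ is the finite-dimensional argument of Mallat and Zhang \cite{MZ}.

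    \item For $\lambda=0$, the hypotheses which Theorem \ref{ConvTh} takes over from \cite{MO} cannot all be met by an iteration that never stops. Indeed, the bound on repetitions provides infinitely many distinct $e_1,e_2,\ldots\in\cD$. Fix $i\leq\ell$ and $N\in\NN$, let $\beta_k$ be the $i$-th component of $\F e_k$, and put $H\coloneqq\sum_{k\leq N}\beta_ke_k$ and $S\coloneqq\sum_{k\leq N}\beta_k^2$. Then $S=(\F H)_i\leq\|\F\|\sqrt{S/c}$, so $S\leq\|\F\|^2/c$. Summing over $i$ gives $NC_1\leq\ell\,\|\F\|^2/c$ for all $N$, which is impossible.

    The proof of Theorem \ref{ConvTh} makes no use of this fact. Its argument for part (b) applies unchanged under the hypothesis of Theorem \ref{FreeTh}, which is satisfied, for example, by every finite dictionary disjoint from $\ker\F$.
  \end{itemize}
\end{rem}

\end{document}
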